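\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\AER}{\forall\exists\mathbb R}
\newcommand{\geqG}{\succeq^{\mathrm G}}
\DeclareMathOperator{\cone}{cone}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\begin{document}
\title{The Complexity of Comparing Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer and Zhang (2026) rank finite evidence structures by the outcomes they support under mediation, using garbling conditions modeled on Blackwell's. We ask what it takes to check these conditions. With type-independent sender preferences, two structures are equivalent exactly when certain matching numbers agree. This can be checked in polynomial time, and each equivalence class has a unique irredundant core. With type-dependent preferences and compatible action rankings, deciding equivalence is coNP-hard. In both settings, deciding dominance is $\AER$-complete: it is as hard as deciding an arbitrary ``for all, there exists'' statement about polynomial inequalities over the reals. This holds even when the rival structure consists of six cheap-talk messages.
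\end{abstract}

\section{Introduction}

Blackwell's order is useful in part because it can be checked: whether one finite experiment is a garbling of another is a linear program. Whitmeyer and Zhang (2026) develop a counterpart for hard evidence. A sender gives one of the messages available to his type to a mediator, who garbles it before a receiver acts. One evidence structure supports all the outcomes of another exactly when every reporting strategy under the second is a garbling of a suitable strategy under the first. There is one such order for type-independent sender preferences. There is another for type-dependent preferences with compatible action rankings, meaning that no two types rank a pair of actions in opposite ways.

Both orders quantify over a continuum of mixed strategies. Yet an evidence structure is only a finite table recording who can send what, so one expects that the orders can be read off the tables. Whitmeyer and Zhang show that the first can be, provided the dominating structure satisfies a richness condition. We ask whether this is so in general. The answer depends on whether one wants to know that two structures are equally good or that one is at least as good as the other.

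With type-independent preferences, equivalence has a complete combinatorial description. The \emph{capacity} of a set of types is the largest number of its members who can send distinct messages, none of which is available to an outsider. Theorem~\ref{thm:equiv} shows that two structures are equivalent exactly when all capacities agree, and that polynomially many comparisons suffice. Every structure therefore reduces to a unique core. A new message is worthless exactly when the types who can send it can already send distinct messages that exclude everyone else (Corollary~\ref{cor:new}). This simplicity is lost when preferences depend on type. It is then NP-hard to tell whether one more cheap-talk message can matter (Proposition~\ref{prop:G}).

Dominance is much harder. Theorem~\ref{thm:complete} shows that both orders are $\AER$-complete. Any statement of the form ``for all real $x$ there is a real $y$ such that these polynomial inequalities hold'' can be rewritten, in polynomial time, as the question of whether one table dominates another. The second table may be taken to offer six cheap-talk messages and nothing else. Against that benchmark the two orders coincide and need no restriction on preferences (Proposition~\ref{prop:talk}), so the difficulty cannot be blamed on a choice of definition. Unless complexity classes collapse, there is no analogue of Hall's marriage condition for dominance.

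Behind this result is a universality property. An evidence structure can be designed so that the reporting strategies it fails to reproduce are governed by any given system of strict polynomial inequalities with integer coefficients (Theorem~\ref{thm:universal}). One consequence needs no complexity assumption: a structure of size polynomial in $n$ can fail to dominate six cheap-talk messages although it reproduces every strategy whose probabilities have denominators at most $2^{2^n}$ (Corollary~\ref{cor:precision}). Precision is not the only obstacle, however. Against two cheap-talk messages the problem is $\Pi_2^p$-complete, and it stays so when failures are promised to be large (Proposition~\ref{prop:two}).

\subsection{Related work}

The model, the two orders, and their interpretation in terms of outcomes are due to Whitmeyer and Zhang (2026).\footnote{Their orders build on Blackwell (1953) and Gossner (2000). On mechanisms and mediation with type-dependent message sets, see Green and Laffont (1986), Forges and Koessler (2005), and Bull and Watson (2007).} They use a maximum matching to reduce the messages needed on a fixed set of types. Under their condition (H), they reduce the first order to inclusion of provable sets, and they show that this reduction can fail without (H). Our equivalence theorem develops their matching idea and imposes no such condition. As in their model, message spaces are finite, so cheap talk is a limited resource.\footnote{Limited vocabularies are also studied by Blume and Board (2013) and Dughmi, Kempe, and Qiang (2016).}

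Earlier hardness results for evidence fix an environment and establish NP-hardness of optimizing or implementing within it.\footnote{Auletta, Penna, Persiano, and Ventre (2011) treat implementation of a given social choice function under partial verification. Sher (2014) and Hoefer, Manurangsi, and Psomas (2020) treat optimal persuasion rules.} We compare structures across all environments. We know of no previous result on the complexity of that comparison.

Our main reduction draws on real complexity theory. Shitov (2016) proves a universality theorem for nonnegative factorizations of a \emph{given} matrix, and Dobbins, Holmsen, and Miltzow (2019) give a geometric version. We borrow from the latter the idea of storing numbers as points on segments, and from Abrahamsen, Adamaszek, and Miltzow (2022) the idea of obtaining multiplication from addition and inversion. The $\AER$-complete problems closest to ours have numerical data in their input. They include surjectivity of rational and polynomial maps (B\"urgisser and Cucker, 2009; Schaefer and \v Stefankovi\v c, 2024) and variants of area universality in which some areas are prescribed (Dobbins, Kleist, Miltzow, and Rz\k a\.zewski, 2017). An evidence structure contains no numbers, and every entry of the matrix to be factored is universally quantified. Producing exact constants under this restriction is the main new step.

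\section{Model}

A sender (he) has a type in a finite set $\Theta$, drawn from a full-support prior $\mu$. A receiver (she) takes an action in a finite set $A$. Their payoffs are $v(a,\theta)$ and $u(a,\theta)$, respectively, and each $v(\cdot,\theta)$ is nonconstant. Sender preferences have \emph{compatible action rankings} if no two types rank a pair of actions strictly in opposite ways.

An \emph{evidence structure} $\cE$ is a finite set $M$ of messages together with, for each $m\in M$, the nonempty set $E_m\subseteq\Theta$ of types who can send it. We call $E_m$ the \emph{set of $m$} and write $M(\theta)=\{m:\theta\in E_m\}$. Different messages may have the same set. A message is \emph{common} if its set is $\Theta$, and every structure has at least one common message.

A mediator commits to a map from messages to lotteries over finitely many signals. The sender submits a message, and the receiver acts after seeing only the signal. A \emph{mediation outcome} is a map $q:\Theta\to\Delta(A)$ induced by some mediator and some sequential equilibrium. Every such outcome is \emph{obedient}: conditional on an action being taken, that action is optimal for the receiver. The sender's best ex ante payoff from a mediation outcome is $V^{\mathrm{MD}}$.

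For $B\subseteq\Theta$, let $M_B=\{m:E_m\subseteq B\}$. Let $\Sigma(B)$ be the set of row-stochastic $B\times M_B$ matrices $S$ with $S_{\theta m}=0$ whenever $\theta\notin E_m$. These are the \emph{reporting matrices} on $B$. For two structures on $\Theta$, indexed by $1$ and $2$, write $\cE^1\succeq\cE^2$ if
\begin{equation}\tag{E}\label{eq:E}
\begin{gathered}
\text{for each nonempty }B\subseteq\Theta,\text{ each }S^2\in\Sigma_2(B)\text{ equals }S^1K\\
\text{for some }S^1\in\Sigma_1(B)\text{ and some row-stochastic }K.
\end{gathered}
\end{equation}
Write $\cE^1\geqG\cE^2$ if
\begin{equation}\tag{G}\label{eq:G}
\begin{gathered}
\text{each }S^2\in\Sigma_2(\Theta)\text{ equals }S^1K\text{ for some }S^1\in\Sigma_1(\Theta)\\
\text{and some row-stochastic }K\text{ with }K_{mn}=0\text{ unless }E^1_m\subseteq E^2_n.
\end{gathered}
\end{equation}
Both relations are transitive. We use two results of Whitmeyer and Zhang (2026).
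\begin{itemize}[nosep]
\item Their Theorem 4.1: \eqref{eq:E} holds if and only if every mediation outcome under $\cE^2$ is one under $\cE^1$, for all $A,u,\mu$ and all type-independent $v$. It also holds if and only if $V_1^{\mathrm{MD}}\ge V_2^{\mathrm{MD}}$ in all those environments.
\item Their Theorem 4.3: \eqref{eq:G} holds if and only if the same inclusion of outcomes holds for all $A,u,\mu$ and all $v$ with compatible action rankings.
\end{itemize}

In statements about complexity, a structure is given by its table of types and messages. The class $\AER$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\in\R^n\,\exists y\in\R^m\,\Phi(x,y)$, where $\Phi$ is a Boolean combination of polynomial inequalities with integer coefficients. Restricting the variables to $\{0,1\}$ gives the class $\Pi_2^p$. We have $\mathrm{NP}\cup\mathrm{coNP}\subseteq\Pi_2^p\subseteq\AER\subseteq\mathrm{PSPACE}$.

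\section{Equivalent evidence structures}

When do two evidence structures support the same outcomes in every environment? We answer this for type-independent preferences and then show what goes wrong when preferences depend on type. Proofs are in the appendix.

\subsection{Type-independent sender preferences}

Call two structures \emph{equivalent} if each dominates the other in the sense of \eqref{eq:E}. The \emph{capacity} $\rho(B)$ of a set $B\subseteq\Theta$ is the largest number of types in $B$ that can be assigned distinct available messages from $M_B$. It is the size of a maximum matching in a bipartite graph. Call $B$ \emph{separable} if $\rho(B)=|B|$.\footnote{In this language, condition (H) of Whitmeyer and Zhang (2026) says that every union of message sets is separable.}

Let $\rho^-(B)$ be defined like $\rho(B)$, but using only messages with $E_m\subsetneq B$. Let $j(B)$ count the messages with $E_m=B$. Any member of $B$ can send any of the latter, so
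\begin{equation}\label{eq:core}
j^*(B):=\rho(B)-\rho^-(B)=\min\{j(B),\,|B|-\rho^-(B)\}.
\end{equation}
The \emph{core} of $\cE$ keeps $j^*(B)$ of the messages with set $B$, for each $B$. We identify cores that differ only in the names of messages.\footnote{The core may have no common message. In that case $\Theta$ is separable, and a common message can be restored without consequence.}

\begin{theorem}\label{thm:equiv}
The following statements are equivalent:
\begin{enumerate}
\item $\cE^1$ and $\cE^2$ are equivalent.
\item $\rho_1(B)=\rho_2(B)$ for every $B\subseteq\Theta$.
\item $\rho_1(B)=\rho_2(B)$ whenever $B$ is the set of a message in $\cE^1$ or $\cE^2$.
\item $\cE^1$ and $\cE^2$ have the same core.
\end{enumerate}
In particular, equivalence can be decided in polynomial time. The structures equivalent to $\cE$ are exactly those obtained from its core by adding messages whose sets are separable.
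\end{theorem}

Capacity is the largest rank of a reporting matrix that excludes outsiders, and garbling cannot raise rank. This explains why equivalent structures have the same capacities. For the converse, suppose a set is separable. The mediator can then identify each member from a message that no outsider can send, and can simulate whatever that member would otherwise have said. Further messages with this set add nothing. If the set is not separable, each message with that set raises its capacity by one. Working upward from small sets, capacities thus reveal how many useful messages of each kind there are.

\begin{corollary}\label{cor:new}
Add to $\cE$ one message with set $D$. If $D$ is separable under $\cE$, mediation outcomes are unchanged in every environment with type-independent sender preferences. Otherwise $V^{\mathrm{MD}}$ rises strictly in some such environment.
\end{corollary}

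For example, let there be three types, a common message, and one message for each pair of types. No type can prove who he is, but more cheap talk is worthless because the three pair messages separate $\Theta$. A duplicate of any pair message, which proves nothing new, is strictly valuable in some environment.

\subsection{General sender preferences}

When preferences depend on type, a message can be converted only into messages that all of its senders could have sent. Whether a message is redundant then depends on more than a matching.

\begin{proposition}\label{prop:G}
It is NP-hard to decide whether adding one common message to a given structure creates a new mediation outcome in some environment with compatible action rankings. Hence deciding whether two structures dominate each other in the sense of \eqref{eq:G} is coNP-hard.
\end{proposition}

The proof uses one message for every pair of types and one for each of a given collection of triples. The pair messages must be kept for their own purposes. Each triple message can be freed to identify one of its three types, but the strategy being simulated determines which. In the worst case the identified types form a smallest set meeting every triple, and cheap talk has to identify the rest. We do not determine the exact complexity of equivalence under \eqref{eq:G}.

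\section{Deciding dominance}

Theorem~\ref{thm:equiv} suggests that dominance might amount to $\rho_1\ge\rho_2$. This is necessary but not sufficient. With three types, a common message and a message exclusive to type $1$ give at least the capacities of two common messages, yet they cannot distinguish type $2$ from type $3$. We now show that, short of a collapse of complexity classes, no refinement of this kind can succeed.

\subsection{Evidence against cheap talk}

Let $\cC_k$ consist of $k$ common messages, called \emph{words} and numbered $0,\dots,k-1$. Its reporting matrices are all row-stochastic $\Theta\times k$ matrices. Say that $\cE$ \emph{reproduces} such a matrix $S$ if $S=S^1K$ for some $S^1\in\Sigma(\Theta)$ and some row-stochastic $K$. Geometrically, one must place each message at a point of the simplex of lotteries over words, so that each row $S_\theta$ lies in the convex hull of the messages available to $\theta$.

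\begin{proposition}\label{prop:talk}
The following statements are equivalent:
\begin{enumerate}
\item $\cE$ reproduces every reporting matrix of $\cC_k$.
\item $\cE\succeq\cC_k$.
\item $\cE\geqG\cC_k$.
\item For all $A,u,v,\mu$, whether or not rankings are compatible, every mediation outcome under $\cC_k$ is one under $\cE$.
\item For all $A,u,v,\mu$, the value $V^{\mathrm{MD}}$ is at least as high under $\cE$ as under $\cC_k$.
\end{enumerate}
\end{proposition}

There is thus only one sense in which evidence can be worth $k$ words. Our main result is that this special case is already as hard as the general comparison.

\begin{theorem}\label{thm:complete}
Deciding whether $\cE^1\succeq\cE^2$ is $\AER$-complete, and so is deciding whether $\cE^1\geqG\cE^2$. Both problems remain $\AER$-complete when $\cE^2=\cC_k$, for any fixed $k\ge6$.
\end{theorem}

Unless the polynomial hierarchy collapses, neither dominance nor its failure always has a short, efficiently checkable certificate, such as a matching or a violated counting inequality. Unless $\AER=\Pi_2^p$, one cannot even characterize dominance by a condition of the form ``for every set of types or pure strategy there is an assignment of messages that passes a polynomial-time test.''

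\subsection{Where dominance fails}

Theorem~\ref{thm:complete} follows from a description of the matrices that a structure can fail to reproduce. Let $f(x,y)$ be a polynomial with integer coefficients in $x\in\R^n$, $n\ge1$, and $y\in\R^m$, given as a sum of monomials written out as products. Put
\[
N_f=\{x\in(0,1)^n: f(x,y)\ne0\text{ for every }y\in[0,1]^m\}.
\]
Every subset of $(0,1)^n$ defined by strict inequalities $h_1(x)>0,\dots,h_m(x)>0$ with integer coefficients has this form: take $f=\prod_i(h_i(x)+Cy_i)$ for a large integer $C$.

A \emph{panel} is a tuple $(r,p_1,\dots,p_n)$ of distinct types. Under a reporting matrix $S$ of $\cC_k$, the panel \emph{reads} $x$ if its members all use words $0$ and $1$ with positive probability and
\begin{equation}\label{eq:read}
\frac{S_{p_l0}/S_{p_l1}}{S_{r0}/S_{r1}}=1+x_l\qquad(l=1,\dots,n).
\end{equation}

\begin{theorem}\label{thm:universal}
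Fix $k\ge6$. From $f$ one can construct in polynomial time an evidence structure $\cE_f$ with $k!$ disjoint panels such that:
\begin{enumerate}
\item If no panel reads a point of $N_f$ under $S$, then $\cE_f$ reproduces $S$.
\item For every $x\in N_f$, there is an $S$ that $\cE_f$ does not reproduce and under which some panel reads $x$.
\end{enumerate}
\end{theorem}

The construction has three parts. First, a message confined to an edge of the simplex stores a number, the odds of one word against another. Requiring a type's row to lie in the convex hull of such messages and some vertices imposes a linear inequality on these numbers. Reading an edge from its other end gives the reciprocal. Four words are enough to perform arithmetic in this way.

Second, the coefficients of these inequalities are entries of $S$, over which we have no control. We therefore give the mediator other ways to succeed, one of which works whenever a coefficient is no more favorable to the mediator than the value we intend. The only matrices left to worry about have favorable coefficients. If the intended system is solvable, so are all of these. If it is not, compactness shows that it remains unsolvable when the coefficients are only slightly favorable.

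Third, the mediator must be made to pick one of these ways rather than combine them. Additional types ensure that using the messages of one forces the messages of all the others onto a fifth word, where they are useless. The sixth word absorbs the common message.

\begin{corollary}\label{cor:precision}
For every $n\ge1$ there is an evidence structure, with polynomially many types and messages in $n$, that does not dominate $\cC_6$ even though:
\begin{enumerate}
\item it reproduces every reporting matrix of $\cC_6$ whose entries are fractions with denominators at most $2^{2^n}$;
\item every reporting matrix of $\cC_6$ is within $2^{-2^n}$, entry by entry, of one that it reproduces.
\end{enumerate}
\end{corollary}

In particular, it is not enough to test pure strategies or uniform randomizations. One might hope that the comparison becomes easy once such tiny failures are ignored. It does not.

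\begin{proposition}\label{prop:two}
Deciding whether $\cE\succeq\cC_2$ is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard under the promise that either $\cE\succeq\cC_2$, or some reporting matrix of $\cC_2$ differs by at least $1/4$ in some entry from every matrix that $\cE$ reproduces.
\end{proposition}

With two words the simplex is a line, and only the order of the rows on that line matters. With six, their algebraic relations matter. We leave open the exact complexity for three, four, and five words.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abrahamsen, M., A. Adamaszek, and T. Miltzow (2022). The art gallery problem is $\exists\R$-complete. \emph{Journal of the ACM} 69(1).
\item Auletta, V., P. Penna, G. Persiano, and C. Ventre (2011). Alternatives to truthfulness are hard to recognize. \emph{Autonomous Agents and Multi-Agent Systems} 22, 200--216.
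\item Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.
\item Blume, A., and O. Board (2013). Language barriers. \emph{Econometrica} 81, 781--812.
\item Bull, J., and J. Watson (2007). Hard evidence and mechanism design. \emph{Games and Economic Behavior} 58, 75--93.
\item B\"urgisser, P., and F. Cucker (2009). Exotic quantifiers, complexity classes, and complete problems. \emph{Foundations of Computational Mathematics} 9, 135--170.
\item Dobbins, M. G., A. Holmsen, and T. Miltzow (2019). A universality theorem for nested polytopes. arXiv:1908.02213.
\item Dobbins, M. G., L. Kleist, T. Miltzow, and P. Rz\k a\.zewski (2017). $\AER$-completeness and area-universality. arXiv:1712.05142.
\item Dughmi, S., D. Kempe, and R. Qiang (2016). Persuasion with limited communication. \emph{ACM Conference on Economics and Computation}.
\item Edmonds, J. (1967). Systems of distinct representatives and linear algebra. \emph{Journal of Research of the National Bureau of Standards} 71B, 241--245.
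\item Forges, F., and F. Koessler (2005). Communication equilibria with partially verifiable types. \emph{Journal of Mathematical Economics} 41, 793--811.
\item Gossner, O. (2000). Comparison of information structures. \emph{Games and Economic Behavior} 30, 44--63.
\item Green, J. R., and J.-J. Laffont (1986). Partially verifiable information and mechanism design. \emph{Review of Economic Studies} 53, 447--456.
\item Hoefer, M., P. Manurangsi, and A. Psomas (2020). Algorithmic persuasion with evidence. arXiv:2008.12626.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103.
\item Schaefer, M., and D. \v Stefankovi\v c (2024). Beyond the existential theory of the reals. \emph{Theory of Computing Systems} 68. arXiv:2210.00571.
\item Sher, I. (2014). Persuasion and dynamic communication. \emph{Theoretical Economics} 9, 99--136.
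\item Shitov, Y. (2016). A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
\item Whitmeyer, M., and K. Zhang (2026). Mediated disclosure. arXiv:2610.36490.
\item Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science} 3, 23--33.
\end{list}}

\appendix
\section{Proofs}

We write $e_i$ for a unit vector and $\cone$ for the set of nonnegative combinations. We repeatedly use the following observation: if $e_i$ lies in the cone of some nonnegative vectors, then one of them is a positive multiple of $e_i$.

\subsection{Proof of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:new}}

A \emph{family} is a finite collection of messages with nonempty sets. It need not contain a common message or give every type a message. Condition \eqref{eq:E}, capacities, and cores are defined for families exactly as before.

\begin{claim}\label{cl:rank}
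If $\cF^1\succeq\cF^2$, then $\rho_1(B)\ge\rho_2(B)$ for every $B$.
\end{claim}

\begin{proof}
We use the standard link between rank and matchings (Edmonds, 1967). Assume $\rho_2(B)>0$, and let $B'$ be the union of the sets of the messages in $M^2_B$. Then $M^2_{B'}=M^2_B$, and every type in $B'$ can send one of these messages. Extend a maximum matching to a pure reporting matrix $S^2\in\Sigma_2(B')$. It contains an identity submatrix of order $\rho_2(B)$. If $S^2=S^1K$ with $S^1\in\Sigma_1(B')$, then $S^1$ has a nonzero minor of that order. A nonzero term in the expansion of this minor matches $\rho_2(B)$ types to distinct available messages in $M^1_{B'}\subseteq M^1_B$.
\end{proof}

\begin{claim}\label{cl:add}
Let $\cF'$ be $\cF$ together with one more message, whose set is $D$. Then $\cF'\succeq\cF$. If $D$ is separable under $\cF$, then also $\cF\succeq\cF'$.
\end{claim}

\begin{proof}
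For the first statement, leave the new message unused. For the second, only sets $B\supseteq D$ need to be checked. Let $S$ be a reporting matrix on $B$ under $\cF'$, and assign the types $\theta\in D$ distinct available messages $m_\theta\in M_D$ of $\cF$. Let each $\theta\in D$ send $m_\theta$, and convert $m_\theta$ into the lottery $S_\theta$. Let the types in $B\setminus D$ keep their rows of $S$, and convert all other messages into themselves. These types can send neither the new message nor any $m_\theta$. The result is therefore $S$.
\end{proof}

\begin{claim}\label{cl:core}
Every family is equivalent to its core.
\end{claim}

\begin{proof}
Go through the sets $D$ in order of decreasing size, deleting $j(D)-j^*(D)$ messages with set $D$ one at a time. When $D$ is reached, all messages with $E_m\subsetneq D$ are still present. If anything is deleted, \eqref{eq:core} gives $\rho^-(D)+j^*(D)=|D|$. Thus $D$ is separable after each deletion, and Claim~\ref{cl:add} applies.
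\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Claim~\ref{cl:rank} shows that (i) implies (ii), which contains (iii). Claim~\ref{cl:core} shows that (iv) implies (i).

Suppose (iv) fails, and choose an inclusion-minimal $B$ with $j_1^*(B)\ne j_2^*(B)$. Then $B$ is the set of a message in one of the structures. Let $\cF^i$ be the family of messages of $\cE^i$ whose sets are proper subsets of $B$. Since $j^*(D)$ depends only on the messages in $M_D$, minimality implies that $\cF^1$ and $\cF^2$ have the same core. By Claims~\ref{cl:core} and~\ref{cl:rank}, they have the same capacities, so $\rho^-_1(B)=\rho^-_2(B)$. By \eqref{eq:core}, $\rho_1(B)\ne\rho_2(B)$, and (iii) fails.

Statement (iii) requires at most $2(|M^1|+|M^2|)$ maximum matchings, which gives polynomial time. Finally, a structure equivalent to $\cE$ has the same core and capacities, and by \eqref{eq:core} its messages outside the core have separable sets. Conversely, adding such messages to the core preserves equivalence by Claim~\ref{cl:add}.
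\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:new}]
If $D$ is separable, apply Claim~\ref{cl:add}. If not, the new message raises $\rho(D)$ by one, so by Claim~\ref{cl:rank} the old structure does not dominate the new one. In both cases, Theorem 4.1 of Whitmeyer and Zhang (2026) gives the conclusion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:G}}

We first remove the normalizations from \eqref{eq:G}.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item $\cE^1\geqG\cE^2$ if and only if, for all vectors $y_n\in\R_+^\Theta$ supported in $E_n^2$, there are vectors $x_m\in\R_+^\Theta$ supported in $E_m^1$ such that $y_n\in\cone\{x_m:E^1_m\subseteq E^2_n\}$ for every $n$.
\item $\cE$ reproduces a reporting matrix $S$ of $\cC_k$ if and only if there are $\kappa_m\in\R_+^k$ such that $S_\theta\in\cone\{\kappa_m:m\in M(\theta)\}$ for every $\theta$.
\end{enumerate}
\end{lemma}

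\begin{proof}
Both cone conditions assert a factorization $XK$ with nonnegative factors that have the required zeros but need not be stochastic. Suppose a row-stochastic $S$ has such a factorization. Divide each nonzero row of $K$ by its sum, and multiply the corresponding column of $X$ by that sum. Replace each zero row of $K$ by the point mass on a common message, and the corresponding column of $X$ by zero. Now $K$ is row-stochastic, and $X\mathbf 1=XK\mathbf 1=S\mathbf 1=\mathbf 1$. This proves (ii) and the ``if'' part of (i). For the other part, the matrix with columns $y_n$ arises from an element of $\Sigma_2(\Theta)$ by scaling rows by nonnegative numbers. Scale the rows of $S^1$ by the same numbers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Let $H$ be a set of triples in $\Theta$, where $|\Theta|\ge4$, and let $\tau$ be the size of a smallest set meeting every triple in $H$. Let $\cE_j$ have one message for each pair of types, one for each triple in $H$, and $j\ge1$ common messages. Clearly $\cE_{j+1}\geqG\cE_j$. We show that
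\begin{equation}\label{eq:hit}
\cE_j\geqG\cE_{j+1}\quad\Longleftrightarrow\quad j+\tau\ge|\Theta|.
\end{equation}

Suppose $j+\tau\ge|\Theta|$, and take vectors $y_n$ as in Lemma~\ref{lem:cone}(i). For a pair, set $x_{ab}=y_{ab}$ if this is nonzero and $x_{ab}=e_a+e_b$ otherwise. Three points, one on each side of a triangle, cut it into a central triangle and three corner triangles, possibly degenerate. Hence, for each $\{a,b,c\}\in H$, there is $\theta\in\{a,b,c\}$ with $y_{abc}\in\cone\{x_{ab},x_{bc},x_{ac},e_\theta\}$. Set $x_{abc}=e_\theta$. The chosen types meet every triple, so at least $\tau$ different unit vectors occur. Give the remaining unit vectors, of which there are at most $j$, to the common messages. The vectors $x_m$ then generate $\R_+^\Theta$, and so they generate $y_n$ for every common $n$.

Conversely, suppose $\cE_j\geqG\cE_{j+1}$. Lemma~\ref{lem:cone}(i) shows that adding a common message to both sides preserves dominance. By transitivity, $\cE_j\geqG\cE_{j+|\Theta|}$. Let $Z$ be a smallest set meeting every triple. Take $y_{ab}=e_a+e_b$ for each pair, and $y_{abc}=e_\theta$ for some $\theta\in Z\cap\{a,b,c\}$ for each triple. Let the vectors of the common messages include all unit vectors. Each $x_{ab}$ must be a positive multiple of $y_{ab}$, and then each $x_{abc}$ must be a positive multiple of $y_{abc}$. For every $\theta\notin Z$, some $x_m$ is a positive multiple of $e_\theta$, and this $m$ must be common. Thus $j\ge|\Theta|-\tau$, which proves \eqref{eq:hit}.

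Deciding whether a graph has a vertex cover of size at most $h$ is NP-hard (Karp, 1972). We may assume that there are at least two edges and that $h$ is at most the number of vertices. Turn each edge into a triple by adding a new vertex to it. Then $\tau$ is the size of a smallest vertex cover, and $j=|\Theta|-h-1\ge1$. By \eqref{eq:hit}, $\cE_j\not\geqG\cE_{j+1}$ exactly when $\tau\le h$. Theorem 4.3 of Whitmeyer and Zhang (2026) translates this into the statement about outcomes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:talk}}

\begin{proof}
Under $\cC_k$, the only nonempty $B$ with a reporting matrix is $\Theta$, and the restriction on $K$ in \eqref{eq:G} is vacuous. So (i), (ii), and (iii) coincide. Statement (iv) implies (v), and (v) implies (ii) by Theorem 4.1 of Whitmeyer and Zhang (2026).

Assume (i). Take an equilibrium under $\cC_k$ with reporting matrix $S$, outcome $q$, and action lottery $\ell_w$ after word $w$. Write $S=S^1K$. For each message unused under $S^1$, replace its row of $K$ by the row of a used message. Then $S=S^1K$ still holds, and every row of $K$ is supported on words used under $S$. After message $m$, let the mediator recommend an action drawn from $\sum_wK_{mw}\ell_w$, with the actions used by $q$ as signals.

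Reporting according to $S^1$ induces $q$. Every type could send every word, so no $\ell_w$, and hence no message, gives him more than $q$ does. The receiver follows the recommendations because $q$ is obedient. Every signal has positive probability, so her Bayesian beliefs are consistent. This proves (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

We work with four coordinates $I=\{0,1,2,3\}$ until the last step. An \emph{array} on a finite set $T$ of rows is a collection $s=(s_t)_{t\in T}$ of vectors in $\R_+^I$. A \emph{scheme} specifies a finite set of \emph{generators} and, for each row $t$, a set $Z(t)$ of generators and a set $F(t)\subseteq I$ of \emph{free} coordinates. It \emph{covers} $s$ if the generators can be given values $\kappa_z\in\R_+^I$ such that
\[
s_t\in\cone\bigl(\{\kappa_z:z\in Z(t)\}\cup\{e_i:i\in F(t)\}\bigr)\qquad\text{for every }t\in T.
\]
A row not mentioned in the description of a scheme has $Z(t)=\varnothing$ and $F(t)=I$, so it imposes nothing.

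The set of arrays covered by a scheme is closed, because the $\kappa_z$ can be taken in the unit simplex and the weights are then bounded by the row sums. It is also invariant under multiplying one coordinate of every row by the same positive number.

A \emph{list} $\cL$ is a finite collection of schemes on the same rows, one of which is a \emph{reference row} $r$. Let $U(\cL)$ be the set of strictly positive arrays with $s_r=\mathbf 1$ that no scheme in $\cL$ covers. To \emph{merge} two lists, identify their reference rows, keep all other rows distinct, and take all their schemes. An array lies in $U$ of the merged list exactly when its two restrictions lie in the respective sets $U$.

A \emph{ruler} for $c>0$ is a list with a row $p$ and coordinates $i\ne j$ such that
\[
\sup\{s_{pi}/s_{pj}:s\in U(\cL)\}=c.
\]
By permuting coordinates, we may choose $(i,j)$ freely. The list with no schemes and $p=r$ is a ruler for $1$.

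\begin{claim}\label{cl:bound}
Let $\cL$ be a list on $T$, let $t\ne r$ be a row, and let $i\ne j$. By merging $\cL$ with a ruler for $c$ and adding one scheme, one obtains a list $\cL'$ such that the restrictions to $T$ of the arrays in $U(\cL')$ are exactly the arrays $s\in U(\cL)$ with $s_{ti}/s_{tj}<c$.
\end{claim}

\begin{proof}
Take the ruler with row $p$ and coordinates $(i,j)$. The added scheme has one generator $z$, with $Z(t)=Z(p)=\{z\}$, $F(t)=I\setminus\{j\}$, and $F(p)=I\setminus\{i\}$. Suppose it covers a strictly positive $s$, with value $\kappa$ for $z$. Row $t$ requires $\kappa_j>0$ and $\kappa_i/\kappa_j\le s_{ti}/s_{tj}$. Row $p$ requires $\kappa_i>0$ and $\kappa_j/\kappa_i\le s_{pj}/s_{pi}$. Hence $s_{pi}/s_{pj}\le s_{ti}/s_{tj}$. Conversely, if this inequality holds, $\kappa=s_{pi}e_i+s_{pj}e_j$ covers $s$.

So the added scheme fails to cover $s$ exactly when $s_{ti}/s_{tj}<s_{pi}/s_{pj}$. An array in $U$ of the ruler satisfying this inequality exists exactly when $s_{ti}/s_{tj}<c$.
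\end{proof}

We next describe the systems of inequalities that schemes can express. A \emph{program} has finitely many nonnegative variables, each with an \emph{address} $(i,j)$, where $i\ne j$ lie in $I$. Some variables are \emph{parameters}; these have address $(0,1)$ and are given strictly positive values. A \emph{term} with address $(i,j)$ is either a variable with that address or the reciprocal of a variable with address $(j,i)$. Each constraint has one of the forms
\begin{equation}\label{eq:constraint}
\sum_{j\in J}c_jX_j\le1\qquad\text{or}\qquad\sum_{j\in J}c_jX_j\ge1,
\end{equation}
where $i\in I$, $\varnothing\ne J\subseteq I\setminus\{i\}$, $c_j>0$, and $X_j$ is a term with address $(i,j)$. An equation is a pair of constraints. We require that every variable $X$ other than a parameter have a constraint $cX\le1$, and that every variable whose reciprocal is used have a constraint $cX\ge1$.

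\begin{claim}\label{cl:program}
Suppose there are rulers for the coefficients of a program and for their reciprocals. Then there is a list $\cL$, with a row $p_l$ for each parameter $\chi_l$, such that
\[
\{(s_{p_l0}/s_{p_l1})_l:s\in U(\cL)\}=\{\chi\gg0:\text{the program is infeasible at }\chi\}.
\]
It consists of one main scheme, together with one ruler and one further scheme for each occurrence of a coefficient.
\end{claim}

\begin{proof}
The main scheme has one generator for each variable. Row $p_l$ has $Z(p_l)=\{\chi_l\}$ and $F(p_l)=\{2,3\}$. Each constraint \eqref{eq:constraint} has a row $t$, and $Z(t)$ consists of the variables occurring in it. For a $\le$ constraint, $F(t)=I\setminus J$. For a $\ge$ constraint, $F(t)=I\setminus\{i\}$.

For a term with address $(i,j)$ and value $X$, put $\gamma(X)=Xe_i+e_j$. If a variable $X$ is positive, then $\gamma(1/X)=\gamma(X)/X$, so the variable and its reciprocal span the same ray. Suppose the generators in $Z(t)$ are positive multiples of the vectors $\gamma(X_j)$. Then any $s_t\ge0$ lies in the cone of row $t$ if and only if
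\begin{equation}\label{eq:row}
\sum_{j\in J}s_{tj}X_j\le s_{ti}\quad(\le\text{ constraint}),\qquad
\sum_{j\in J}s_{tj}X_j\ge s_{ti}\quad(\ge\text{ constraint}).
\end{equation}
Indeed, in the first case the weight on $\gamma(X_j)$ must equal $s_{tj}$, and any shortfall in coordinate $i$ can be filled. In the second case the weight can be anything in $[0,s_{tj}]$, and coordinate $i$ must be met exactly.

Call a strictly positive array \emph{lenient} if, for all constraint rows $t$ and all $j\in J$,
\[
s_{tj}/s_{ti}<c_j\quad(\le\text{ constraint}),\qquad s_{ti}/s_{tj}<1/c_j\quad(\ge\text{ constraint}).
\]
Impose these bounds one by one using Claim~\ref{cl:bound}, and call the resulting list $\cL$. The restrictions of $U(\cL)$ to the original rows are exactly the lenient arrays with $s_r=\mathbf1$ that the main scheme does not cover.

Let $s$ be lenient, and suppose the program is feasible at $\chi=(s_{p_l0}/s_{p_l1})_l$. Give each generator the value $\gamma(X)$ from a solution. The parameter rows lie in their cones, and leniency gives \eqref{eq:row} for the other rows. So $s$ is covered. This proves one inclusion.

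Now suppose the program is infeasible at $\chi$. Define an array by
\[
s^0_r=\mathbf1,\qquad s^0_{p_l}=\chi_le_0+e_1,\qquad s^0_t=e_i+\sum_{j\in J}c_je_j.
\]
Suppose the main scheme covered $s^0$. Row $p_l$ forces the generator of $\chi_l$ to be a positive multiple of $\gamma(\chi_l)$. For any other variable, with address $(i,j)$, consider the row $e_i+ce_j$ of its constraint $cX\le1$. Coordinate $j$ is not free, so the generator has positive weight and a positive $j$th coordinate. The row vanishes outside $\{i,j\}$, so the generator does too. It is thus a positive multiple of $\gamma(X)$ for some $X\ge0$. By \eqref{eq:row} for the constraints $cX\ge1$, all variables whose reciprocals are used are positive. By \eqref{eq:row} again, all constraints hold, a contradiction.

Since the covered set is closed, no array near $s^0$ is covered. Replace the zeros of $s^0$ by $\delta$. Replace each entry $c_j$ by $c_j-\delta$ in $\le$ rows and by $c_j+\delta$ in $\ge$ rows. For small $\delta>0$, the result is lenient and uncovered, and its parameter ratios are $\chi$. This proves the other inclusion.
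\end{proof}

\begin{claim}\label{cl:rulers}
There are rulers for $1/4$, $1/2$, $1$, $2$, and $4$.
\end{claim}

\begin{proof}
Suppose $c$ and $1/c$ have rulers. Take a parameter $\chi$ and variables $Y\le1$ and $Y'\le1$ with addresses $(0,2)$ and $(0,3)$. The constraints
\[
c\chi+Y\ge1,\qquad c\chi+Y'\ge1,\qquad Y+Y'\le1
\]
are infeasible exactly when $\chi<1/(2c)$. By Claim~\ref{cl:program}, they yield a ruler for $1/(2c)$. With all three inequalities reversed, they are infeasible exactly when $1/\chi<2c$, which yields a ruler for $2c$. Apply this with $c=1$ and then with $c=2$.
\end{proof}

\begin{claim}\label{cl:arith}
From $f$ one can construct in polynomial time a program with parameters $\chi_1,\dots,\chi_n$ and coefficients in $\{1/4,1/2,1,2\}$ such that, for $x\in(0,1)^n$, the program is infeasible at $\chi=\mathbf1+x$ if and only if $x\in N_f$.
\end{claim}

\begin{proof}
Every variable other than a parameter is confined to $[1/2,2]$ by the constraints $\frac12X\le1$ and $2X\ge1$. A \emph{register} consists of six variables $X^j,\bar X^j$ with address $(0,j)$, $j=1,2,3$, subject to $\frac12X^j+\frac12\bar X^{j'}=1$ for all $j\ne j'$. The solutions are $X^j=1+\xi$ and $\bar X^j=1-\xi$ with $|\xi|\le1/2$. We name a register by its value $\xi$.

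\emph{Linear operations.} The equations
\[
X^1_\xi=1,\qquad 2\bar X^1_\xi=1,\qquad \tfrac14X^1_\xi+\tfrac14X^2_\eta+\tfrac12\bar X^3_\zeta=1
\]
say, respectively, that $\xi=0$, that $\xi=1/2$, and that $\zeta=(\xi+\eta)/2$. Averaging with zero halves a register. We impose $\xi+\eta=\zeta$ by equating the average of $\xi$ and $\eta$ with half of $\zeta$. This also gives negation, subtraction, and doubling, whenever the results lie in $[-1/2,1/2]$.

\emph{A nonlinear operation.} Given registers $\xi$ and $\eta$, add a variable $W$ with address $(1,2)$, and impose
\[
\tfrac12(1/X^1_\xi)+\tfrac12W=1,\qquad \tfrac12(1/W)+\tfrac12(1/X^2_\eta)=1.
\]
These have the form \eqref{eq:constraint}, with $i=1$ and $i=2$, respectively. Eliminating $W$ gives
\[
\Bigl(2-\frac1{1+\xi}\Bigr)\Bigl(2-\frac1{1+\eta}\Bigr)=1,\qquad\text{that is,}\qquad \xi+\eta+3\xi\eta=0.
\]
Both factors lie in $[0,4/3]$, so when their product is one, $W\in[3/4,4/3]$ and its bounds hold automatically. We can thus impose $\eta=\phi(\xi)$, where $\phi(\xi)=-\xi/(1+3\xi)$ is injective on its domain $\xi\ne-1/3$.

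\emph{Multiplication.} For $\xi\ne\pm1/3$,
\[
\frac{\phi(\xi)+\phi(-\xi)}2=\frac{3\xi^2}{1-9\xi^2}=\phi(-3\xi^2).
\]
Imposing $\phi(-3\zeta)=[\phi(\xi)+\phi(-\xi)]/2$ through auxiliary registers therefore forces $\zeta=\xi^2$. If $|\xi|\le1/8$, then $|\phi(\pm\xi)|\le1/5$ and all auxiliary values are in range. Using $2\xi\eta=(\xi+\eta)^2-\xi^2-\eta^2$, a constant number of registers force $\zeta=\xi\eta$, and their constraints can be met whenever $|\xi|,|\eta|\le1/16$.

\emph{Evaluating $f$.} Let $o$ be a register equal to zero. The equation $\frac14\chi_l+\frac14X^2_o+\frac12\bar X^3_\xi=1$ sets $\xi=x_l/2$. For each $y_l$, take an unconstrained register $\eta$ and put $y_l=\eta+1/2$, which ranges over $[0,1]$. Averaging $\eta$ with $1/2$ gives $y_l/2$. By halving, obtain registers for $1/16$ and for all $x_l/16$ and $y_l/16$.

Let $d\ge1$ bound the degree of $f$, and let $2^b$ be the least power of two exceeding the sum of the absolute values of its coefficients. For each monomial $w$, the number $16^{-d}w(x,y)$ is a product of $d$ of these registers. Halve it $b$ times, multiply by its coefficient through $O(b)$ additions and possibly a negation, and sum over monomials. All partial products and sums have absolute value at most $1/16$. Finally, require the result $2^{-b}16^{-d}f(x,y)$ to be zero. The program is feasible exactly when $f(x,y)=0$ for some $y\in[0,1]^m$.
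\end{proof}

Apply Claim~\ref{cl:program} to this program, using the rulers of Claim~\ref{cl:rulers}, which have constant size. Then use Claim~\ref{cl:bound} to impose $s_{p_l0}/s_{p_l1}<2$ and $s_{p_l1}/s_{p_l0}<1$ for each $l$. In polynomial time we obtain a list $\cL_f$, on rows $T$, with
\begin{equation}\label{eq:list}
\{(s_{p_l0}/s_{p_l1})_l:s\in U(\cL_f)\}=\mathbf1+N_f.
\end{equation}

It remains to turn this list into an evidence structure $\cE_f$. Index its schemes by $\alpha$, with data $Z_\alpha(t)$ and $F_\alpha(t)$. Introduce messages $g_0,\dots,g_{k-1}$, and $k$ \emph{anchor} types who can send exactly these messages. For each permutation $\pi$ of the words, add a separate \emph{block} with the following messages and types.
\begin{itemize}[nosep]
\item The \emph{messages of scheme $\alpha$} are its generators and four more messages $h_{\alpha i}$, $i\in I$.
\item Each row $t\in T$ is a type. He can send $g_w$ for $w\ge4$. For every $\alpha$, he can also send the messages in $Z_\alpha(t)$ and the messages $h_{\alpha i}$ with $i\in F_\alpha(t)$.
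\item A \emph{guard} $(w,Q)$ is a type who can send the messages in $Q$ and every $g_{w'}$ with $w'\ne w$. For each $i\in I$, include the guard $(i,\{h_{\alpha i}\}_\alpha)$. For each $\alpha$ and each message $m$ of a scheme other than $\alpha$, include the guard $(4,\{h_{\alpha0},m\})$.
\end{itemize}
Message $g_5$ is common, and the construction has polynomial size for fixed $k$. The panel of a block is its copy of $(r,p_1,\dots,p_n)$. Given a reporting matrix $S$ of $\cC_k$, the \emph{array of a block} is the submatrix with that block's rows $T$ and the columns $I$.

\begin{claim}\label{cl:assemble}
\begin{enumerate}
\item If the array of every block is covered by some scheme of $\cL_f$, then $\cE_f$ reproduces $S$.
\item For every $s\in U(\cL_f)$, there is an $S$ that $\cE_f$ does not reproduce and for which the array of some block equals $s$ up to positive scaling of rows.
\end{enumerate}
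\end{claim}

\begin{proof}
We use Lemma~\ref{lem:cone}(ii), and call $\kappa_m$ the value of $m$.

For (i), give $g_w$ the value $e_w$. In each block, choose a scheme $\alpha$ that covers the array. Give its generators their covering values, padded with zeros, and give $h_{\alpha i}$ the value $e_i$. Give all messages of the other schemes the value $e_4$. A guard $(4,Q)$ has messages from two different schemes, so one of them has value $e_4$. Thus every anchor and guard has all $k$ unit vectors available. For a type $t\in T$, scheme $\alpha$ generates the coordinates in $I$, and the messages $g_w$ with $w\ge4$ generate the others.

For (ii), give the anchors the rows $e_0,\dots,e_{k-1}$. In block $\pi$, give guard $(w,Q)$ the row $e_{\pi(w)}$, and give type $t$ the row $\sum_{i\in I}s_{ti}e_{\pi(i)}$, normalized to sum to one. The block of the identity permutation has the required array.

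Suppose $\cE_f$ reproduces this matrix, and write $\propto$ for ``has as its value a positive multiple of.'' The anchors force $g_w\propto e_{\pi(w)}$ for all $w$, for some permutation $\pi$. Consider block $\pi$, and rename the words so that $\pi$ is the identity. Each guard $(w,Q)$ then forces $m\propto e_w$ for some $m\in Q$. In particular, $h_{\alpha0}\propto e_0$ for some $\alpha$. The guards $(4,\{h_{\alpha0},m\})$ then force $m\propto e_4$ for every message $m$ of every other scheme. The guards $(i,\{h_{\alpha' i}\}_{\alpha'})$ in turn force $h_{\alpha i}\propto e_i$ for every $i\in I$.

Now delete the coordinates outside $I$. For each type $t\in T$, every available message that does not belong to scheme $\alpha$ becomes zero. Hence scheme $\alpha$ covers $s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Part (ii) follows from \eqref{eq:list} and Claim~\ref{cl:assemble}(ii), since scaling rows does not change the odds ratios in \eqref{eq:read}.

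For part (i), suppose $S$ is not reproduced. By Claim~\ref{cl:assemble}(i), the array $s$ of some block is covered by no scheme. Every sufficiently close strictly positive array $s'$ is then uncovered too. Rescaling the coordinates of $s'$ so that $s'_r=\mathbf1$ puts it in $U(\cL_f)$ and leaves its odds ratios unchanged. By \eqref{eq:list}, the vector of odds ratios of $s'$ lies in $\mathbf1+N_f\subseteq(1,2)^n$.

If an entry of $s$ appearing in \eqref{eq:read} were zero, we could send that entry of $s'$ to zero while holding the others fixed. This would drive an odds ratio to $0$ or $\infty$. So all these entries are positive. Choosing $s'$ to differ from $s$ only at the zeros of $s$ shows that the block's panel reads a point of $N_f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{proof}
Condition \eqref{eq:G} is a $\forall\exists$ sentence of polynomial length. For \eqref{eq:E}, quantify universally over the indicator vector $b\in\{0,1\}^\Theta$ of $B$ as well, and pad reporting matrices with zeros. Membership in $\Sigma_i(B)$ then says that $S\ge0$, that row $\theta$ sums to $b_\theta$, that $S_{\theta m}=0$ for $\theta\notin E^i_m$, and that $S_{\theta m}(1-b_{\theta'})=0$ for $\theta'\in E^i_m$. We may let $K$ range over all row-stochastic $M^1\times M^2$ matrices, since $S^2=S^1K$ forces the rows of used messages to be supported on $M^2_B$. So both problems are in $\AER$.

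For hardness, we use the following result of Schaefer and \v Stefankovi\v c (2024).\footnote{See Corollary 2.12 and the proof of Theorem 3.8 in the arXiv version.} It is $\AER$-complete to decide whether
\[
\forall x\in[-1,1]^n\ \exists y\in[-1,1]^m:\ f(x,y)=0,
\]
where $f$ is an explicitly given polynomial with integer coefficients and degree at most four. An affine substitution replaces $[-1,1]$ by $[0,1]$. The set of $x\in[0,1]^n$ for which a suitable $y$ exists is compact, so the sentence is true exactly when $N_f=\varnothing$. By Theorem~\ref{thm:universal}, this holds exactly when $\cE_f$ reproduces every reporting matrix of $\cC_k$. By Proposition~\ref{prop:talk}, that is equivalent both to $\cE_f\succeq\cC_k$ and to $\cE_f\geqG\cC_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:precision}}

\begin{proof}
Let $D=2^{2^n}$. Apply Theorem~\ref{thm:universal} with $k=6$, a single variable $x$, and
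\[
f=(2y_0-1)^2+\sum_{i=1}^{n+2}(y_i-y_{i-1}^2)^2+(x-y_{n+2}-y_{n+3})^2.
\]
At a zero of $f$ we have $y_{n+2}=D^{-4}$, and therefore $N_f=(0,D^{-4})$. This set is nonempty, so $\cE_f$ does not dominate $\cC_6$.

If the entries of $S$ have denominators at most $D$, each odds ratio in \eqref{eq:read} is a fraction with denominator at most $D^4$. It cannot lie in $(1,1+D^{-4})$, which proves (i). For (ii), whenever a panel $(r,p)$ reads some $x\in N_f$, divide $S_{p0}$ by $1+x$ and renormalize row $p$. This changes each entry by less than $D^{-4}$, and the panel now reads $0$. The panels are disjoint, so the resulting matrix is reproduced.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
Identify a lottery over two words with the probability of word $1$. Then $s\in[0,1]^\Theta$ is reproduced exactly when there are $\kappa_m\in[0,1]$ with
\[
\min_{m\in M(\theta)}\kappa_m\le s_\theta\le\max_{m\in M(\theta)}\kappa_m\qquad\text{for every }\theta.
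\]
These inequalities survive applying to the $\kappa_m$ a nondecreasing map onto $\{s_\theta:\theta\in\Theta\}$ that fixes each $s_\theta$. Dominance therefore says that, for every weak order on types, there is an assignment of messages to its indifference classes that satisfies the inequalities. This is a $\Pi_2^p$ condition.

For hardness, take a formula in conjunctive normal form whose variables are labeled universal or existential. Deciding whether every assignment to the universal variables extends to a satisfying assignment is $\Pi_2^p$-complete (Wrathall, 1976). Add one new universal variable and insert it in every clause. Call an assignment \emph{balanced} if every clause has both a true and a false literal. When the new variable is false, an assignment is balanced exactly when it satisfies the original formula. Negating all variables preserves balance. So the original instance is true exactly when every assignment to the universal variables extends to a balanced one.

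Let the messages be the literals and a common message $m_0$. Besides $m_0$, the types can send the following:
\begin{itemize}[nosep]
\item one type $\theta_0$ can send nothing else;
\item for each universal variable $z$, one type $\theta_z$ can send $z$;
\item for each variable $z$, two \emph{twins} can send $z$ and $\neg z$;
\item for each clause, two twins can send its literals.
\end{itemize}

Suppose the instance is true, and take any $s$. Put $\kappa_{m_0}=s_{\theta_0}$, make a universal variable $z$ true exactly when $s_{\theta_z}\ge s_{\theta_0}$, and extend to a balanced assignment. Give true literals the value $1$ and false literals the value $0$. Every twin has both values available, and $s_{\theta_z}$ lies between $\kappa_{m_0}$ and $\kappa_z$. So $s$ is reproduced.

Suppose the instance is false, and fix an assignment to the universal variables with no balanced extension. Put $s_{\theta_0}=1/2$, let $s_{\theta_z}\in\{0,1\}$ be the assigned value of $z$, and give each pair of twins the entries $0$ and $1$. Suppose some reproduced vector were within less than $1/4$ of $s$ in every entry. Then $\kappa_{m_0}\in(1/4,3/4)$. So each type with entry $1$ has a literal with value above $3/4$, and each type with entry $0$ has a literal with value below $1/4$. Call such literals true and false, respectively. The variable twins make this a truth assignment, the types $\theta_z$ make it extend the given one, and the clause twins make it balanced. This is a contradiction.
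\end{proof}

\end{document}
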